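\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{fait}{Claim}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defin}{Definition}

\newcommand{\K}{\mathbb{K}}
\newcommand{\Ft}{\mathbb{F}_2}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\large\bf Monotone NAE SAT: Coloring 2-Colorable Hypergraphs\\ with Almost Polynomially Many Colors is NP-hard}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{abstract}
The satisfiable instances of {\sc Monotone Not-All-Equal SAT} are the 2-colorable hypergraphs. We prove that, for every $\eps\in(0,1)$ and every fixed $r\geq 20/\eps+16$, it is NP-hard to color a 2-colorable $r$-uniform hypergraph on $N$ vertices with $2^{(\log N)^{1-\eps}}$ colors. When the edges may have up to $\log\log N$ vertices, the same holds with $N^{1/(\log\log N)^5}$ colors. The reductions are deterministic and run in polynomial time. For 2-colorable hypergraphs, the best earlier bounds we know of are polylogarithmic under P$\,\neq\,$NP, and $2^{(\log N)^{1/10-o(1)}}$ under quasi-polynomial reductions.

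The proof goes through a low-error PCP with perfect completeness in which the accepting set of every test is a union of two affine subspaces. As an application, assuming NP$\,\not\subseteq\,$BPP, we obtain the bound $2^{(\log N)^{1-\eps}}$ for the variant of {\sc Acyclic Feedback Vertex Set} in which only the cycles of a fixed, sufficiently large length must be non-monochromatic.
\end{abstract}

\section{Introduction}

An instance of {\sc Monotone Not-All-Equal SAT} (abbreviated {\sc M-NAE SAT}) is a set $\F$ of clauses without negations over $N$ variables. The problem asks for a truth assignment giving each clause a true and a false variable. More generally, a {\em $C$-coloring} of $\F$ assigns one of $C$ colors to each variable so that no clause is monochromatic. Thus $\F$ is a hypergraph, and it is satisfiable iff it is 2-colorable.

{\sc M-NAE SAT} is NP-complete already for clauses of size three \cite{Schaefer}. Rusu \cite{Rusu} turned its clauses into directed cycles, and so related it to {\sc Acyclic FVS}, the problem of 2-coloring a digraph without monochromatic cycles. She also showed that the minimum number of true variables is NP-hard to find even when only two consecutive values are possible. Karpi\'nski \cite{Karpinski} proved NP-completeness when only the cycles of a fixed length are considered. These results concern exact solutions. Here we ask how many colors a polynomial algorithm needs when two are known to suffice.

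For clauses of size $r$, roughly $N^{1-1/r}$ colors can be achieved \cite{AKMR,CF}. The known lower bounds are much smaller. Every constant number of colors is NP-hard for $r=4$ \cite{GHS} and $r=3$ \cite{DRS}, and Bhangale \cite{Bhangale} proved NP-hardness for $(\log N)^{\delta}$ colors, for some $\delta>0$ and $r=4$. Quasi-polynomial reductions give $(\log N)^{1/8}$ for $r=3$ \cite{BKR} and $2^{2^{\Omega(\sqrt{\log\log N})}}$ for $r=8$ \cite{GHHSV}. With such reductions, Khot and Saket \cite{KS} reached $2^{(\log N)^{\delta}}$ for $r=12$. Varma \cite{Varma} lowered $r$ to 8, and Huang \cite{Huang} obtained $\delta=1/10-o(1)$.

In this paper we bring the exponent arbitrarily close to 1, assuming only P$\,\neq\,$NP. For clauses of any fixed size $r\geq 20/\eps+16$, coloring a satisfiable instance with $2^{(\log N)^{1-\eps}}$ colors is NP-hard (Theorem~\ref{thm:const}). For clauses of size at most $\log\log N$, the bound becomes $N^{1/(\log\log N)^5}$ (Theorem~\ref{thm:loglog}). These bounds have the same form as those proved in \cite{DFKRS,DHK} for constraint systems with arbitrary predicates over large alphabets. By a randomized reduction, the first one extends to colorings of oriented graphs without monochromatic cycles of a fixed large length (Theorem~\ref{thm:digraph}). The reduction has three steps.

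\begin{center}
{\small
\begin{tabular}{lclclcl}
{\sc Label Cover}&$\rightarrow$&pairs of affine equations&$\rightarrow$&two-flat system&$\rightarrow$&clauses $\F$\\ \hline
satisfiable&&some point satisfies one&&satisfiable&&2-colorable\\
&&equation in every pair&&&&\\ \hline
small value&&every point does so&&tiny value&&every dense set of\\
&&in very few pairs&&&&variables has a clause\\ \hline
\end{tabular}}
\end{center}

Here is the idea. Encoding a symbol by the values of all affine functions costs only a polynomial in the alphabet size, but it can enforce only affine constraints, and these are solved by Gaussian elimination. The reductions in \cite{KS,Varma,Huang} therefore encode symbols by quadratic functions, and lose in the exponent. We instead reduce all the non-linearity, at the very beginning, to a single disjunction of the form ``$\lambda^0=0$ or $\lambda^1=0$''. The subsequent PCP compositions are purely affine, so each constraint remains a union of two affine subspaces. One clause can handle both subspaces, by devoting half of its variables to each.

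Several ingredients come from earlier work. The linearization of {\sc Label Cover} is that of \cite{ABSS}, and the gap between rank one and large rank is central in \cite{KS,Huang}. Section~\ref{sect:readers} is an affine version of the recursive readers of Dinur, Fischer, Kindler, Raz and Safra \cite{DFKRS}. It uses the sum-check identities \cite{LFKN} and the distributional soundness of Dinur, Harsha and Kindler \cite{DHK}. Compositions preserving linearity appear, with imperfect completeness, in \cite{HKLT}. Our Fourier analysis follows the method of \cite{Hastad,GHS}. What we add is the two-subspace form of the constraints, its hardness with perfect completeness, and its translation into clauses.

Section~\ref{sect:def} fixes the notation and states the results we quote. Sections~\ref{sect:pairs}, \ref{sect:readers} and \ref{sect:nae} present the three steps. The theorems are deduced in Section~\ref{sect:hard}, and Section~\ref{sect:concl} lists open questions.

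\section{Definitions and notations}\label{sect:def}

Logarithms are in base 2. A clause is identified with its set of variables. A set of variables is {\em independent} if it contains no clause, and $\alpha(\F)$ is the largest {\em fraction} of the variables that forms an independent set. Every coloring of $\F$ uses at least $1/\alpha(\F)$ colors. For a function $C=C(N)$ we consider the following problem.
\medskip

\noindent{\sc $C$-Gap M-NAE SAT}\\
{\bf Input:} A set $\F$ of clauses on $N$ variables such that either (yes) $\F$ has a 2-coloring with classes of size $N/2$, or (no) $\alpha(\F)<1/C$.\\
{\bf Question:} Which of the two cases holds?
\medskip

An algorithm that $C$-colors all satisfiable instances solves this problem. In {\sc Min Ones} terms, a yes-instance has a NAE assignment with $N/2$ true variables. In a no-instance, more than $(1-1/C)N$ true variables are needed merely to meet every clause.

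\begin{defin}
A {\em two-flat system} of {\em arity} $k$ and {\em width} $\ell$ has a set of {\em symbols}, partitioned into $k$ layers, and a list $\Omega$ of {\em constraints}. Each symbol $y$ takes its values in a non-zero vector space $E_y$ over $\Ft$. A constraint $\omega$ consists of one symbol $y_i$ from each layer $i$, with $\sum_i\dim E_{y_i}=\ell$, and of two affine subspaces $A^0_\omega,A^1_\omega$ of $E_{y_1}\times\dots\times E_{y_k}$, possibly empty. An assignment satisfies $\omega$ if its values on $(y_1,\dots,y_k)$ lie in $A^0_\omega\cup A^1_\omega$. The largest fraction of constraints satisfied by an assignment is denoted $\val(\Omega)$. Symbols occurring in no constraint are ignored.
\end{defin}

An instance of {\sc Label Cover} is a bipartite graph with sides $U,V$, an alphabet $\Sigma$, and a partial map $\pi_{uv}:\Sigma\to\Sigma$ for each edge $uv$. A labeling of the vertices satisfies $uv$ if $\pi_{uv}$ sends the label of $u$ to that of $v$. The {\em value} is the largest fraction of edges satisfied by a labeling. The size of the instance is denoted $n$, with $|\Sigma|\leq n$, and is always assumed large enough.

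Besides the Schwartz--Zippel lemma, we use four known results.

\begin{fact}[{\cite[Corollary 1.4]{DS}}]\label{fact:lc}
It is NP-hard to distinguish the {\sc Label Cover} instances of value $1$ from those of value at most $1/(\log n)^2$.
\end{fact}

\begin{fact}[Small-bias sets \cite{NN}]\label{fact:bias}
Given $t$ and $\rho\in(0,1)$, one can list in time polynomial in $t/\rho$ a multiset of vectors of $\Ft^t$ on which every non-trivial character has mean at most $\rho$ in absolute value. Consequently, an $\Ft$-linear map of rank at least $s$ takes any given value on at most a fraction $2^{-s}+\rho$ of the multiset.
\end{fact}

\begin{fact}[Powers of expanders, see \cite{HLW}]\label{fact:exp}
Given $t$ and $\rho\in(0,1/2)$, one can build in time polynomial in $t/\rho$ a regular multigraph on $t$ vertices, of degree $(1/\rho)^{O(1)}$ and with loops allowed, having the following property. Let $g$ map the vertices to $[0,1]$, and let $\tilde g(v)$ be the mean of $g$ over the neighbors of $v$. Then $\E_v|\tilde g(v)-\E g|\leq\rho$.
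\end{fact}

\begin{fact}[{Low-degree test \cite[Theorem 1.5]{HKSS}, improving \cite{AS}}]\label{fact:ldt}
There is a constant $\tau\in(0,1]$ with the following property. Let $\K$ be a field with $q$ elements, let $(d/q)^\tau<\eta<1$, and let $f:\K^t\to\K$. Assign to each line of $\K^t$ a polynomial of degree at most $d$ on that line. Suppose that, for a random line and a random point on it, this polynomial agrees with $f$ with probability $\nu>\eta$. Then some polynomial of total degree at most $d$ agrees with $f$ on at least a fraction $\nu-\eta$ of $\K^t$.
\end{fact}

Throughout, $\K$ is the field with $q=2^s$ elements, where $8\leq s\leq\log n$, and $\eta=q^{-\tau/8}$. Polynomials are formal, and {\em degree} means total degree unless stated otherwise.

\section{From Label Cover to pairs of equations}\label{sect:pairs}

The first step turns a {\sc Label Cover} error of $1/s$ into an error of order $2^{-s}$. The equations it produces may involve many unknowns.

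\begin{fait}\label{claim:pairs}
There is an integer constant $c_0$ such that, given a {\sc Label Cover} instance and $s$, one can compute in polynomial time pairs $(\lambda^0_e,\lambda^1_e)$, $1\leq e\leq J$, of affine forms on some space $\K^M$, with $2J\leq n^{c_0}$, such that:
\begin{enumerate}
\item[i)] if the value is $1$, then some $x\in\K^M$ satisfies $\lambda^0_e(x)\lambda^1_e(x)=0$ for all $e$;
\item[ii)] if the value is less than $1/s$, then every $x\in\K^M$ satisfies $\lambda^0_e(x)\lambda^1_e(x)=0$ for at most a fraction $8/q$ of the indices $e$.
\end{enumerate}
\end{fait}

\begin{proof}
Let $I=\{0\}\cup(U\times\Sigma)$. Take an unknown $x_{w,\beta}\in\K$ for each vertex $w$ and label $\beta$, and an unknown matrix $X\in\K^{I\times I}$. Impose, for all $u\in U$, $v\in V$, all edges $uv$ and all labels,
\begin{equation}\label{eq:lin}
\sum_{\gamma\in\Sigma}x_{v,\gamma}=1,\qquad
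x_{v,\gamma}=\sum_{\beta\in\pi_{uv}^{-1}(\gamma)}x_{u,\beta},\qquad
X_{(u,\beta),(u,\beta')}=\begin{cases}x_{u,\beta}&\text{if }\beta=\beta',\\0&\text{otherwise.}\end{cases}
\end{equation}
If (\ref{eq:lin}) has no solution, output the single pair of constants $(1,1)$. Otherwise, parametrize its solutions affinely by $\K^M$. Let $f$ and $g$ range over the multisets given by Fact~\ref{fact:bias}, with $\rho=1/q$, in $\Ft^I$ and in $\K^I\cong\Ft^{s|I|}$ respectively. Let $\mathbf 1_0$ be the unit vector of coordinate $0$. For $e=(f,g)$ and $b\in\{0,1\}$ put
\[
\lambda^b_e=(f+b\,\mathbf 1_0)^{\top}X\,g .
\]
Since $q\leq n$, the number of pairs is polynomial in $n$.

{\em i)} Given a labeling satisfying all edges, let $x_{w,\beta}$ be $1$ if $w$ has label $\beta$, and $0$ otherwise. Define $z\in\Ft^I$ by $z_0=1$ and $z_{(u,\beta)}=x_{u,\beta}$, and put $X=zz^\top$. This solves (\ref{eq:lin}). For $b=f^\top z\in\Ft$ we have $(f+b\,\mathbf 1_0)^\top z=0$, hence $\lambda^b_e=0$.

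{\em ii)} Fix a solution of (\ref{eq:lin}), and call a label $\beta$ {\em present} at $w$ if $x_{w,\beta}\neq0$. Give each $v\in V$ a present label $\gamma_v$. For each edge $uv$, some label present at $u$ is sent to $\gamma_v$. If every $u\in U$ had at most $s$ present labels, a random choice among them would satisfy each edge with probability at least $1/s$, a contradiction.

So some $u$ has more than $s$ present labels, and they index an invertible diagonal submatrix of $X$. The $\Ft$-linear map $f\mapsto f^\top X$ therefore has rank at least $s$. For fixed $b$, the row vector $(f+b\,\mathbf 1_0)^\top X$ is then zero with probability at most $2/q$. When it is non-zero, $g\mapsto\lambda^b_e$ is a linear map onto $\K$, which vanishes with probability at most $2/q$. Summing over $b$ gives $8/q$.
\end{proof}

\section{From pairs of equations to two-flat systems}\label{sect:readers}

We now evaluate the two forms of a pair by reading few symbols and performing only affine tests. Let $\Pol(m,h)$ be the space of polynomials over $\K$ in $m$ variables, of degree less than $h$ in each variable. In this section, $\W$ is a non-empty affine subspace of $\Pol(m,h)$.

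\begin{defin}
A {\em $j$-reader} for $\W$ of {\em type} $(k,D,\mathcal R)$ has $k$ layers of symbols and a finite set $\mathcal R$ of {\em seeds}. The symbols of the last layer take values in $\K^D$, and the others in $\K$. To each tuple $a=(a_1,\dots,a_j)$ of points of $\K^m$ and each seed $R$, the reader associates a {\em probe}. A probe consists of one symbol from each layer, a system of affine equations in their values (the {\em test}), and $j$ affine forms in their values (the {\em outputs}). The reader has {\em error} $\zeta$ if:
\begin{enumerate}
\item[(R1)] for every $Q\in\W$, there is an assignment under which every probe $(a,R)$ passes its test and outputs $Q(a_1),\dots,Q(a_j)$;
\item[(R2)] for every assignment, there is a map $R\mapsto Q_R\in\W$ such that, for every $a$,
\[
\Pr_R\big[\text{the probe $(a,R)$ passes its test and does not output }Q_R(a_1),\dots,Q_R(a_j)\big]\leq\zeta.
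\]
\end{enumerate}
\end{defin}

It is essential that $Q_R$ does not depend on $a$. If $\dim\W\leq D$, then $\W$ has for every $j$ a {\em trivial reader} with one seed and error $0$. It consists of a single symbol, which names a polynomial through an affine surjection $\K^D\to\W$.

In the next three subsections we assume $m,h\geq2$, we put $d=3mh$, and we assume $d\leq q^{1/4}$.

\subsection{Certifying membership in $\W$}

Fix $H\subseteq\K$ of size $h$ and distinct elements $\theta_0,\dots,\theta_m$ of $\K$. Interpolation identifies $\K^{H^m}$ with $\Pol(m,h)$. Composing it with an affine projection onto $\W$ gives an affine map $\Phi:\K^{H^m}\to\W$ such that $\Phi(Q|_{H^m})=Q$ for all $Q\in\W$. We may write
\[
\Phi(g)(z)=Q_0(z)+\sum_{p\in H^m}W(z,p)\,g(p),
\]
where $Q_0$ and $W$ have degree less than $h$ in each variable.

Let $P$ be a polynomial of degree at most $d$ in $2m+1$ variables. Put $P_i(z,p)=P(\theta_i,z,p)$ and $Q^P(z)=Q_0(z)+P_0(z,0)$. Let $p^{i\leftarrow\beta}$ denote $p$ with its $i$-th coordinate replaced by $\beta$. We call $P$ a {\em certificate} if the following polynomial identities hold:
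\begin{equation}\label{eq:cert}
P_m(z,p)=W(z,p)\,Q^P(p),\qquad P_{i-1}(z,p)=\sum_{\beta\in H}P_i(z,p^{i\leftarrow\beta})\quad(1\leq i\leq m).
\end{equation}
These identities have degree at most $2d$. At a given point $(z,p)$, they are affine equations in $mh+m+2\leq2mh$ values of $P$.

\begin{fait}\label{claim:cert}
$\W=\{Q^P\mid P\text{ is a certificate}\}$.
\end{fait}

\begin{proof}
For a certificate $P$, the identities give $P_0(z,0)=\sum_{p\in H^m}W(z,p)Q^P(p)$. Hence $Q^P=\Phi(Q^P|_{H^m})\in\W$. Conversely, let $Q\in\W$. Put $P_m=W(z,p)Q(p)$ and define $P_{m-1},\dots,P_0$ by the sums in (\ref{eq:cert}). Interpolating in the first variable gives a polynomial $P$ of degree at most $3m(h-1)+m\leq d$. Then $Q^P=\Phi(Q|_{H^m})=Q$, so $P$ is a certificate.
\end{proof}

\subsection{Testing on surfaces}

Let $t=2m+1$, and fix distinct $\xi_1,\dots,\xi_d\in\K$. A {\em surface through} the points $\pi_1,\dots,\pi_d\in\K^t$ is a polynomial map
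\[
\varphi(Y,Z)=\gamma(Y)+Zw,
\]
where $w\in\K^t\setminus\{0\}$, the coordinates of $\gamma$ have degree at most $d$, and $\gamma(\xi_i)=\pi_i$ for all $i$. Let $\K'=\K\setminus\{\xi_1,\dots,\xi_d\}$. For each $u\in\K'$, the map $\gamma\mapsto\gamma(u)$ is a bijection from these curves to $\K^t$.

Let $\mathcal B$ be the space of polynomials $B(Y,Z)$ of degree at most $d^2$ whose degree in $Z$ is at most $d$. It contains $P\circ\varphi$ whenever $\deg P\leq d$, and $\dim\mathcal B\leq2d^3$.

\begin{fait}\label{claim:surface}
For every $f:\K^t\to\K$, there are polynomials $P^x$ $(x\in\K^t)$ of degree at most $d$ with the following property. Let $\pi_1,\dots,\pi_d$ be any points, and let $B_\varphi\in\mathcal B$ be given for each surface $\varphi$ through them. Choose $\varphi$, $u\in\K'$ and $v\in\K$ uniformly and independently, and put $x=\varphi(u,v)$. Then
\[
\Pr\big[B_\varphi(u,v)=f(x)\ \text{ and }\ B_\varphi\neq P^x\circ\varphi\big]\leq4\eta.
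\]
\end{fait}

\begin{proof}
The numerical estimates below follow from $q\geq256$, $d\leq q^{1/4}$ and $\eta\geq q^{-1/8}$. Let $\mathcal L$ be the set of polynomials of degree at most $d$ that agree with $f$ on at least a fraction $\eta$ of $\K^t$. Call $x$ {\em explained} if $P(x)=f(x)$ for some $P\in\mathcal L$, and let $P^x$ be such a polynomial. For the other points put $P^x=0$.
\medskip

(A1) {\em $|\mathcal L|\leq2/\eta$.}
\medskip

Otherwise, take $i=\lfloor2/\eta\rfloor+1\leq3/\eta$ members of $\mathcal L$. Any two agree on at most a fraction $d/q$ of the points. Inclusion--exclusion gives $1\geq i\eta-\binom i2d/q>2-1$, a contradiction.
\medskip

(A2) {\em With probability at most $3\eta$, $B_\varphi(u,v)=f(x)$ and $x$ is not explained.}
\medskip

Let $f'(x)=x_1^{d+1}$ if $x$ is explained, and $f'(x)=f(x)$ otherwise. Consider a polynomial of degree at most $d$. The explained points where it agrees with $f'$ form at most a fraction $(d+1)/q\leq\eta$ of $\K^t$. The unexplained ones form a fraction less than $\eta$, by the definition of $\mathcal L$. Since $\eta>(d/q)^\tau$, Fact~\ref{fact:ldt} shows that $f'$ passes the line test with probability at most $3\eta$, even if the best polynomial is chosen on every line.

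Now fix $u$. The line $\{\gamma(u)+Zw\}$ is uniformly distributed, $B_\varphi(u,Z)$ is a polynomial of degree at most $d$ on it, and given $\varphi$ the point $x$ is uniform on this line. Hence $\Pr[B_\varphi(u,v)=f'(x)]\leq3\eta$, which implies (A2).
\medskip

(A3) {\em With probability at most $\eta$, some $P\in\mathcal L$ has $P\circ\varphi\neq B_\varphi$ and $P(x)=B_\varphi(u,v)$.}
\medskip

For fixed $\varphi$ and $P$, the probability is at most $d^2/|\K'|\leq2q^{-1/2}$. By (A1), the total is at most $4q^{-1/2}/\eta\leq\eta$.
\medskip

The event in the claim is contained in the union of those in (A2) and (A3).
\end{proof}

\subsection{Adding a layer}

\begin{fait}\label{claim:step}
Let $j\leq m$, let $m'$ be even, and let $(h')^{m'/2}>d^2$. Assume that every non-empty affine subspace of $\Pol(m',h')$ of dimension at most $2d^3$ has a $(j+1)$-reader of type $(k,D,\mathcal R')$ and error $\zeta$. Then every $\W\subseteq\Pol(m,h)$ has a $j$-reader of type $(k+1,D,\mathcal R)$ and error $\zeta+5\eta$. The set $\mathcal R$ does not depend on $\W$, and $q^m\leq|\mathcal R|\leq q^{6m+4}|\mathcal R'|$.
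\end{fait}

\begin{proof}
Let $\kappa(Y,Z)$ be the tuple of the $m'$ monomials $Y^{(h')^i}$, $Z^{(h')^i}$ with $0\leq i<m'/2$. Writing exponents in base $h'$ shows that $Q'\mapsto Q'\circ\kappa$ is an injective linear map on $\Pol(m',h')$ whose image contains $\mathcal B$.

{\bf Symbols.} The first layer has one symbol $f(x)$ for each $x\in\K^t$. Given $a=(a_1,\dots,a_j)$ and $z,p\in\K^m$, form a list $\pi_1,\dots,\pi_d$ as follows. Put $\pi_i=(\theta_0,a_i,0)$ for $i\leq j$, append the at most $2mh$ points needed to check (\ref{eq:cert}) at $(z,p)$, and fill the remaining places with the zero vector.

An {\em index} is a tuple $\iota=(a,z,p,\varphi)$, where $\varphi$ is a surface through this list. Let $\mathcal B_\iota$ be the set of $B\in\mathcal B$ such that the values $B(\xi_i,0)$, used in place of $P(\pi_i)$, satisfy (\ref{eq:cert}) at $(z,p)$. This is an affine space. It is non-empty, since it contains $P\circ\varphi$ for every certificate $P$. Hence
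\[
\W_\iota=\{Q'\in\Pol(m',h')\mid Q'\circ\kappa\in\mathcal B_\iota\}
\]
has a reader as in the hypothesis, which we call the {\em inner reader} $\iota$. Different inner readers use disjoint symbols. Their $i$-th layers together form our layer $i+1$.

{\bf Probes.} A seed is a tuple $R=(z,p,x,w,u,v,R')$ with $z,p\in\K^m$, $x\in\K^t$, $w\in\K^t\setminus\{0\}$, $u\in\K'$, $v\in\K$ and $R'\in\mathcal R'$. Given $a$, let $\varphi$ be the unique surface through $\pi_1,\dots,\pi_d$ that has direction $w$ and satisfies $\varphi(u,v)=x$. Take the probe of the inner reader $\iota=(a,z,p,\varphi)$ with seed $R'$ at the $j+1$ points
\[
\kappa(\xi_1,0),\ \dots,\ \kappa(\xi_j,0),\ \kappa(u,v),
\]
and let $o_1,\dots,o_{j+1}$ be its outputs. Our probe also reads $f(x)$. Its test is the inner test together with the equation $o_{j+1}=f(x)$. Its outputs are $Q_0(a_i)+o_i$ for $i\leq j$.

{\bf Proof of (R1).} Given $Q\in\W$, Claim~\ref{claim:cert} provides a certificate $P$ with $Q^P=Q$. Put $f=P$. In the inner reader $\iota$, use the assignment corresponding to the polynomial $Q'$ with $Q'\circ\kappa=P\circ\varphi$. All tests pass, and the outputs are $Q_0(a_i)+P(\pi_i)=Q(a_i)$.

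{\bf Proof of (R2).} Fix an assignment, and let $P^x$ be the polynomials given by Claim~\ref{claim:surface} for its first layer $f$. Put $Q_R=Q^{P^x}$ if $P^x$ is a certificate, and let $Q_R$ be a fixed member of $\W$ otherwise. Property (R2) of the inner reader $\iota$ associates with each $R'$ a member of $\W_\iota$. Let $B_{\iota,R'}\in\mathcal B_\iota$ be its composition with $\kappa$.

Fix $a$, and consider three events.
\begin{itemize}
\item The inner test passes, but $o_1,\dots,o_{j+1}$ are not the values of $B_{\iota,R'}$ at $(\xi_1,0),\dots,(\xi_j,0),(u,v)$. The index and the points are independent of $R'$, so the probability is at most $\zeta$.
\item $B_{\iota,R'}(u,v)=f(x)$, but $B_{\iota,R'}\neq P^x\circ\varphi$. For fixed $z,p,R'$, the polynomial $B_{\iota,R'}$ depends only on $\varphi$, and $(x,w,u,v)\mapsto(\varphi,u,v)$ is a bijection. By Claim~\ref{claim:surface}, the probability is at most $4\eta$.
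\item $P^x$ is not a certificate, but satisfies (\ref{eq:cert}) at $(z,p)$. Since $(z,p)$ is independent of $x$, the probability is at most $2d/q\leq\eta$.
\end{itemize}
Assume that the test passes and that none of these events occurs. Then $P^x\circ\varphi=B_{\iota,R'}\in\mathcal B_\iota$. So $P^x$ satisfies (\ref{eq:cert}) at $(z,p)$, and is therefore a certificate. The outputs are $Q_0(a_i)+P^x(\pi_i)=Q_R(a_i)$, as required.
\end{proof}

This construction is effective. Given $\W$ by a point and a basis, a probe is obtained from one inner probe by interpolation and linear algebra, in time polynomial in $q^m+(h')^{m'}$.

\subsection{Choosing the parameters}

\begin{fait}\label{claim:system}
Let $\mu$ be an even integer with $\log\log n\leq\mu\leq(\log n)^{1/5}$, and let $s=\lceil(\log n)/\mu^4\rceil$. Given a {\sc Label Cover} instance and $\mu$, one can compute in time $n^{O(1)}$ a two-flat system $\Omega$ with $|\Omega|\geq n$, whose arity and width satisfy
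\[
k\leq3+\frac{\log\log n}{\log(\mu/4)},\qquad \ell\geq s,\qquad k\ell=O(\log n).
\]
If the instance has value $1$, then $\val(\Omega)=1$. If it has value at most $1/(\log n)^2$, then $\val(\Omega)\leq5k\eta+8/q$.
\end{fait}

\begin{proof}
We have $(\log n)^{1/5}\leq s\leq\log n$ and $\mu^4s\leq2\log n$. As $n$ is large, $\mu\geq40$. Apply Claim~\ref{claim:pairs}. Put $m_0=8c_0\mu^4$ and $h_0=\lceil q^{1/8}\rceil$, so that $h_0^{m_0}\geq n^{c_0}\geq2J$. For $i\geq0$, define
\[
d_i=3m_ih_i,\qquad m_{i+1}=\mu,\qquad h_{i+1}=\lfloor d_i^{4/\mu}\rfloor+1.
\]
Then $h_{i+1}^{\mu/2}>d_i^2$. Also $d_0\leq q^{1/4}$, because $\log m_0=O(\log\log n)$. Moreover $\log d_{i+1}\leq\log(6\mu)+(4/\mu)\log d_i$ and $(4/\mu)\log(12\mu)\leq1$. By induction,
\begin{equation}\label{eq:deg}
\log d_i\leq\log(12\mu)+(4/\mu)^i\,s/4.
\end{equation}
In particular $d_i\leq q^{1/4}$ for $i\geq1$ too. Let $L$ be the least integer with $(\mu/4)^{L-1}\geq s$, and put $k=L+1$. Then $k$ satisfies the stated bound, and $k\leq\mu$. By (\ref{eq:deg}), $D=2d_{L-1}^3$ is $O(\mu^3)$.

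Start from the trivial readers for the subspaces of $\Pol(m_L,h_L)$ of dimension at most $D$. Apply Claim~\ref{claim:step} for $i=L-1,\dots,0$, with $(m,h)=(m_i,h_i)$ and $j=i+2\leq\mu$. We obtain, for every $\W\subseteq\Pol(m_0,h_0)$, a 2-reader with $k$ layers and error $5L\eta$. Its seed set satisfies
\[
n\leq q^{m_0}\leq|\mathcal R|\leq q^{O(m_0+L\mu)}=n^{O(1)},
\]
and each probe is computed in time $n^{O(1)}$.

Choose $2J$ distinct points $a_e^b$ in a grid $H^{m_0}$ with $|H|=h_0$. For $x\in\K^M$, let $Q_{[x]}\in\Pol(m_0,h_0)$ take the value $\lambda^b_e(x)$ at $a_e^b$ and vanish on the rest of the grid. These polynomials form an affine space $\W$. Take its 2-reader, and create one constraint $\omega=(e,R)$ for each $e$ and each seed $R$, on the symbols of the probe $((a_e^0,a_e^1),R)$. Let $A^b_\omega$ be the set of values that pass the test and make the output for $a_e^b$ zero. This set is affine over $\K$, hence over $\Ft$. The width is $\ell=(L+D)s$, so $k\ell=O(\mu^4s)=O(\log n)$.

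If the value is $1$, then Claim~\ref{claim:pairs}{\em i)} and (R1) give an assignment satisfying every constraint. In the other case, fix an assignment. For every $R$, the polynomial $Q_R$ equals some $Q_{[x]}$ that does not depend on $e$. By Claim~\ref{claim:pairs}{\em ii)}, $Q_R(a^0_e)Q_R(a^1_e)=0$ holds for at most a fraction $8/q$ of the constraints. By (R2), the other satisfied constraints form at most a fraction $5L\eta$.
\end{proof}

\section{From two-flat systems to M-NAE SAT}\label{sect:nae}

Let $\Omega$ be a two-flat system of arity $k$ and width $\ell$. Note that $k\leq\ell$. For a symbol $y$, let $\A_y$ be the space of affine functions $E_y\to\Ft$, and let $\Omega_y$ be the set of constraints containing $y$. For a constraint $\omega$ on $y_1,\dots,y_k$, let $\A_\omega$ be the space of affine functions $E_{y_1}\times\dots\times E_{y_k}\to\Ft$. We view each $\A_{y_i}$ as a subspace of $\A_\omega$. For $b\in\{0,1\}$, put
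\[
\mathcal T^b_\omega=\Big\{(f_1,\dots,f_k)\in\A_{y_1}\times\dots\times\A_{y_k}\ \Big|\ \sum_{i}f_i(\sigma_i)=1\text{ for all }\sigma\in A^b_\omega\Big\}.
\]
On each $\Omega_y$, build the graph $G_y$ of Fact~\ref{fact:exp} with $\rho=2^{-2\ell-1}/k$. These graphs serve only to keep the number of clauses polynomial when $k$ grows.

The variables of $\F$ are the pairs $(\omega,c)$ with $\omega\in\Omega$ and $c\in\A_\omega$. A {\em half-clause} for $(\omega,b)$ is a set
\[
\bigcup_{i=1}^k\big\{(\omega_i,c_i),\ (\omega_i,c_i+f_i)\big\},
\]
where $(f_1,\dots,f_k)\in\mathcal T^b_\omega$, each $\omega_i$ is a neighbor of $\omega$ in $G_{y_i}$, and $c_i\in\A_{\omega_i}$. The clauses of $\F$ are all the unions of a half-clause for $(\omega,0)$ and a half-clause for $(\omega,1)$, for $\omega\in\Omega$.

Thus $\F$ has $N=2^{\ell+1}|\Omega|$ variables and $2^{O(k\ell)}|\Omega|$ clauses, each of size at most $4k$. It is computed in time polynomial in $2^{k\ell}|\Omega|$.

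\begin{fait}\label{claim:complete}
If $\val(\Omega)=1$, then $\F$ has a 2-coloring with classes of size $N/2$.
\end{fait}

\begin{proof}
Take a satisfying assignment, and color $(\omega,c)$ by the value of $c$ at this assignment. The involution $c\mapsto c+1$ exchanges the two classes. For each $\omega$, the values $\sigma$ of its symbols lie in some $A^b_\omega$. Every half-clause for $(\omega,b)$ then has $f_i(\sigma_i)=1$ for some $i$, so its variables $(\omega_i,c_i)$ and $(\omega_i,c_i+f_i)$ have different colors.
\end{proof}

\begin{fait}\label{claim:sound}
$\alpha(\F)^{2k+2}\leq\val(\Omega)+2^{-\ell}$.
\end{fait}

\begin{proof}
Let $S$ be an independent set of density $\delta>0$. Let $\delta_\omega$ be the density of $S_\omega=\{c\mid(\omega,c)\in S\}$ in $\A_\omega$. For $f\in\A_\omega$, put
\[
g_\omega(f)=\Pr_{c\in\A_\omega}\big[c\in S_\omega\text{ and }c+f\in S_\omega\big].
\]
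For a symbol $y$ and $f\in\A_y$, let $\delta_y$ and $g_y(f)$ be the means of $\delta_\omega$ and $g_\omega(f)$ over $\omega\in\Omega_y$.

The Fourier coefficients of $g_\omega$ are the squares of those of the indicator of $S_\omega$. So they are non-negative, their sum is $\delta_\omega$, and the trivial one is $\delta_\omega^2$. Restricting to $\A_y$ and averaging gives
\[
g_y(f)=\sum_{\psi}w_y(\psi)(-1)^{\psi(f)},\qquad w_y\geq0,\quad\sum_\psi w_y(\psi)\leq1,\quad w_y(0)\geq\delta_y^2,
\]
where $\psi$ ranges over the linear forms on $\A_y$. Among these forms are the distinct evaluations $\mathrm{ev}_\sigma:f\mapsto f(\sigma)$, for $\sigma\in E_y$. We can therefore choose a random assignment in which the symbols are independent and $y$ takes each value $\sigma$ with probability at least $w_y(\mathrm{ev}_\sigma)$. Let $p_\omega$ be the probability that it satisfies $\omega$. Then $\E_\omega p_\omega\leq\val(\Omega)$. Below, $y_1,\dots,y_k$ are the symbols of $\omega$.
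\medskip

(B1) {\em For all $\omega$ and $b$, $\ \E_{f\in\mathcal T^b_\omega}\prod_ig_{y_i}(f_i)\geq\prod_i\delta_{y_i}^2-p_\omega$.}
\medskip

The set $\mathcal T^b_\omega$ is the translate by $(1,0,\dots,0)$ of the subspace $\mathcal Z$ of the tuples with $\sum_if_i(\sigma_i)=0$ for all $\sigma\in A^b_\omega$. Expand the product into characters indexed by $(\psi_1,\dots,\psi_k)$. Such a character has mean zero on $\mathcal T^b_\omega$ unless its index annihilates $\mathcal Z$.

The annihilator of $\mathcal Z$ is spanned by the tuples $(\mathrm{ev}_{\sigma_1},\dots,\mathrm{ev}_{\sigma_k})$ with $\sigma\in A^b_\omega$. Since $A^b_\omega$ is affine, the sum of an odd number of these tuples is again one of them. Its character equals $-1$ on $\mathcal T^b_\omega$, and the total weight of these characters is
\[
\sum_{\sigma\in A^b_\omega}\prod_iw_{y_i}(\mathrm{ev}_{\sigma_i})\leq p_\omega.
\]
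The sum of an even number of tuples gives a character equal to $+1$ on $\mathcal T^b_\omega$. This includes the trivial character, whose weight is at least $\prod_i\delta_{y_i}^2$. This proves (B1), also when $A^b_\omega$ is empty.
\medskip

(B2) {\em $\E_\omega\prod_i\delta_{y_i}^2\leq\val(\Omega)+2^{-\ell}$.}
\medskip

For $f\in\A_{y_i}$, let $\tilde g_{\omega,i}(f)$ be the mean of $g_{\omega'}(f)$ over the neighbors $\omega'$ of $\omega$ in $G_{y_i}$. Put $\Delta_{\omega,i}=\sum_{f\in\A_{y_i}}|\tilde g_{\omega,i}(f)-g_{y_i}(f)|$. The sets $\Omega_y$ with $y$ in layer $i$ partition $\Omega$, so Fact~\ref{fact:exp} gives $\E_\omega\Delta_{\omega,i}\leq2^{\ell+1}\rho=2^{-\ell}/k$.

Since $S$ is independent, for every $\omega$ there is a $b$ such that $S$ contains no half-clause for $(\omega,b)$. For this $b$, the product $\prod_i\tilde g_{\omega,i}(f_i)$ vanishes on $\mathcal T^b_\omega$. All the functions involved take values in $[0,1]$, so $\prod_ig_{y_i}(f_i)\leq\sum_i\Delta_{\omega,i}$ on $\mathcal T^b_\omega$. By (B1), $\prod_i\delta_{y_i}^2\leq p_\omega+\sum_i\Delta_{\omega,i}$. Averaging over $\omega$ proves (B2).
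\medskip

(B3) {\em $\E_\omega\prod_i\delta_{y_i}\geq\delta^{k+1}$.}
\medskip

Let $\E'$ denote the mean when $\omega$ is drawn with probability proportional to $\delta_\omega$. Grouping the constraints by their symbol in layer $i$ gives $\E'[\delta/\delta_{y_i}]=\Pr_\omega[\delta_{y_i}>0]\leq1$. By Jensen's inequality, $\E'\log(\delta_{y_i}/\delta)\geq0$ for each $i$. Summing over $i$ and using Jensen's inequality again, we get $\E'\prod_i\delta_{y_i}\geq\delta^k$. Hence $\E_\omega\prod_i\delta_{y_i}\geq\E_\omega[\delta_\omega\prod_i\delta_{y_i}]\geq\delta^{k+1}$.
\medskip

By (B3) and the Cauchy--Schwarz inequality, the left side of (B2) is at least $\delta^{2k+2}$.
\end{proof}

\section{Hardness results}\label{sect:hard}

\subsection{Monotone NAE SAT}

Apply Claim~\ref{claim:system} and then Section~\ref{sect:nae} to the instances of Fact~\ref{fact:lc}. Since $k\ell=O(\log n)$, this takes deterministic polynomial time, and $n\leq N\leq n^{O(1)}$. The clauses have size at most $4k$. An instance of value $1$ yields a yes-instance by Claim~\ref{claim:complete}. For an instance of value at most $1/(\log n)^2$, Claim~\ref{claim:sound} gives
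\[
\alpha(\F)^{2k+2}\leq5k\eta+9/q\leq2^{-\tau s/16},
\]
because $\eta=2^{-\tau s/8}$ and $\log k=o(s)$. Therefore
\begin{equation}\label{eq:final}
\log\frac1{\alpha(\F)}\ \geq\ \frac{\tau\log n}{64\,k\,\mu^4}.
\end{equation}

\begin{thm}\label{thm:const}
Let $\eps\in(0,1)$, let $r\geq20/\eps+16$ be a fixed integer, and let $C=2^{(\log N)^{1-\eps}}$. Then {\sc $C$-Gap M-NAE SAT} is NP-hard on instances whose clauses have exactly $r$ variables. In particular, unless P$\,=\,$NP, no polynomial algorithm colors all 2-colorable $r$-uniform hypergraphs with $C$ colors.
\end{thm}

\begin{proof}
Let $\mu$ be the largest even integer not exceeding $(\log n)^{\eps/5}$. For large $n$ we have $k\leq5/\eps+4$, so $4k\leq r$. The right side of (\ref{eq:final}) is at least a positive constant times $(\log n)^{1-4\eps/5}$, which exceeds $(\log N)^{1-\eps}$.

Finally, replace each clause by all its supersets of size $r$. This takes polynomial time and preserves 2-colorings. It does not change the independent sets of size at least $r$, and the smaller sets have density less than $r/N<1/C$.
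\end{proof}

\begin{thm}\label{thm:loglog}
Let $C=N^{1/(\log\log N)^5}$. Then {\sc $C$-Gap M-NAE SAT} is NP-hard on instances with $N^{O(1)}$ clauses, each of size at most $\log\log N$. In particular, unless P$\,=\,$NP, no polynomial algorithm colors all 2-colorable hypergraphs of this kind with $C$ colors.
\end{thm}

\begin{proof}
Let $\mu$ be the least even integer not smaller than $\log\log n$. Then $k=o(\log\log n)$, so $4k\leq\log\log N$ for large $n$. For the same reason, the ratio of the right side of (\ref{eq:final}) to $(\log N)/(\log\log N)^5$ tends to infinity.
\end{proof}

\subsection{Colorings without monochromatic cycles of a fixed length}

An {\em oriented graph} is a digraph without loops or opposite arcs, and an {\em $r$-cycle} is a directed cycle of length $r$. As in the representative graph of \cite{Rusu}, we replace each clause by a directed cycle. Unwanted short cycles are avoided by the classical random sparsification (see \cite{FV}).

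\begin{thm}\label{thm:digraph}
Let $\eps\in(0,1)$ and let $r\geq40/\eps+16$ be fixed. Consider the oriented graphs on $N$ vertices that have no directed cycle shorter than $r$ and admit a 2-coloring without monochromatic $r$-cycles. Unless NP$\,\subseteq\,$BPP, no polynomial algorithm colors all of them with $2^{(\log N)^{1-\eps}}$ colors without monochromatic $r$-cycles.
\end{thm}

\begin{proof}
Take an instance $\F$ from Theorem~\ref{thm:const}, applied with $\eps/2$, having $N_0$ variables and $M$ clauses. Put $\delta=2^{-(\log N_0)^{1-\eps/2}}\geq1/N_0$ and $T=(N_0M)^{4r^2}$. Make $T$ copies of each variable. A {\em lift} of a clause consists of one copy of each of its variables. Keep each lift independently with probability $p=T^{1-r+1/(2r)}$.

In the incidence graph of copies and kept lifts, the expected number of cycles of length at most $2r$ is at most
\[
\sum_{i=2}^r(N_0T)^i\,(MT^{r-2}p)^i\leq r(N_0M)^r\sqrt T=o(T).
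\]
While such a cycle exists, delete one of its lifts. With probability $1-o(1)$, at most $T$ lifts are deleted. Place an $r$-cycle on each remaining lift. This gives a digraph $G$ on $N=N_0T=N_0^{O(1)}$ vertices.

Two remaining lifts share at most one vertex, so $G$ is oriented. A directed cycle of length at most $r$ using arcs of several lifts would give a non-backtracking closed walk of length at most $2r$ in the incidence graph, which is impossible. So the directed cycles of length at most $r$ are exactly the placed ones. If $\F$ is 2-colorable, coloring each copy like its variable leaves none of them monochromatic.

Assume now that $\alpha(\F)<\delta$. Fix a clause, and a set of at least $\delta T$ copies of each of its variables. The expected number of kept lifts within these sets is at least $\delta^rT^rp\geq N_0^rT$. By the Chernoff bound, their number is at most $T$ with probability at most $\exp(-N_0^rT/8)$. There are at most $M2^{rT}$ choices of a clause and of such sets. Hence, with probability $1-o(1)$, every choice contains a remaining lift.

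Let $S$ be a set of at least $2\delta N$ vertices of $G$. At least $\delta N_0$ variables have at least $\delta T$ copies in $S$. These variables contain a clause, so $S$ contains an $r$-cycle. Thus $G$ needs more than $1/(2\delta)$ colors, and $1/(2\delta)>2^{(\log N)^{1-\eps}}$ for large $N_0$. Running the supposed algorithm on $G$ and checking its output would therefore decide an NP-hard problem with error $o(1)$.
\end{proof}

\section{Conclusion}\label{sect:concl}

We have shown that almost polynomially many colors do not make satisfiable instances of {\sc M-NAE SAT} easy to color, once the clauses are long enough. The reason is that one disjunction of two affine conditions per constraint suffices for NP-hardness with perfect completeness and very small error.

Three questions are left open. Is coloring with $N^{c}$ colors NP-hard for some $c>0$? By Section~\ref{sect:nae}, it would suffice to obtain two-flat systems with constant arity, logarithmic width and polynomially small error, which is a restricted form of the Sliding Scale Conjecture (see \cite{DHK}). Can the clause size in Theorem~\ref{thm:const} be made independent of $\eps$, and even equal to three? Finally, Theorem~\ref{thm:digraph} does not control the cycles longer than $r$. Does its bound hold for {\sc Acyclic FVS} itself?

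{\small
\begin{thebibliography}{99}
\bibitem{AKMR} N. Alon, P. Kelsen, S. Mahajan, H. Ramesh. Approximate hypergraph coloring. {\em Nordic J. Comput.} 3, 1996.
\bibitem{ABSS} S. Arora, L. Babai, J. Stern, Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. {\em J. Comput. Syst. Sci.} 54, 1997.
\bibitem{AS} S. Arora, M. Sudan. Improved low-degree testing and its applications. {\em Combinatorica} 23, 2003.
\bibitem{Bhangale} A. Bhangale. NP-hardness of coloring 2-colorable hypergraph with poly-logarithmically many colors. {\em ICALP}, 2018.
\bibitem{BKR} A. Bhangale, Krishna Priya KM, S. Rubin-Toles. Hardness of coloring 2-colorable 3-uniform hypergraphs with $\log^{\Omega(1)}n$ colors. arXiv:2610.37869, 2026.
\bibitem{CF} H. Chen, A. Frieze. Coloring bipartite hypergraphs. {\em IPCO}, 1996.
\bibitem{DFKRS} I. Dinur, E. Fischer, G. Kindler, R. Raz, S. Safra. PCP characterizations of NP: toward a polynomially-small error-probability. {\em Comput. Complexity} 20, 2011.
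\bibitem{DHK} I. Dinur, P. Harsha, G. Kindler. Polynomially low error PCPs with polyloglog $n$ queries via modular composition. {\em STOC}, 2015. arXiv:1505.06362.
\bibitem{DRS} I. Dinur, O. Regev, C. Smyth. The hardness of 3-uniform hypergraph coloring. {\em Combinatorica} 25, 2005.
\bibitem{DS} I. Dinur, D. Steurer. Analytical approach to parallel repetition. {\em STOC}, 2014. arXiv:1305.1979.
\bibitem{FV} T. Feder, M. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. {\em SIAM J. Comput.} 28, 1998.
\bibitem{GHHSV} V. Guruswami, P. Harsha, J. H\aa stad, S. Srinivasan, G. Varma. Super-polylogarithmic hypergraph coloring hardness via low-degree long codes. {\em SIAM J. Comput.} 46, 2017.
\bibitem{GHS} V. Guruswami, J. H\aa stad, M. Sudan. Hardness of approximate hypergraph coloring. {\em SIAM J. Comput.} 31, 2002.
\bibitem{HKLT} P. Harsha, S. Khot, E. Lee, D. Thiruvenkatachari. Improved 3LIN hardness via linear label cover. {\em APPROX}, 2019.
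\bibitem{HKSS} P. Harsha, M. Kumar, R. Saptharishi, M. Sudan. An improved line-point low-degree test. {\em FOCS}, 2024. arXiv:2311.12752.
\bibitem{Hastad} J. H\aa stad. Some optimal inapproximability results. {\em J. ACM} 48, 2001.
\bibitem{HLW} S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. {\em Bull. Amer. Math. Soc.} 43, 2006.
\bibitem{Huang} S. Huang. $2^{(\log N)^{1/10-o(1)}}$ hardness for hypergraph coloring. arXiv:1504.03923, 2015.
\bibitem{Karpinski} M. Karpi\'nski. Vertex 2-coloring without monochromatic cycles of fixed size is NP-complete. {\em Theoret. Comput. Sci.} 659, 2017.
\bibitem{KS} S. Khot, R. Saket. Hardness of coloring 2-colorable 12-uniform hypergraphs with $2^{(\log n)^{\Omega(1)}}$ colors. {\em SIAM J. Comput.} 46, 2017.
\bibitem{LFKN} C. Lund, L. Fortnow, H. Karloff, N. Nisan. Algebraic methods for interactive proof systems. {\em J. ACM} 39, 1992.
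\bibitem{NN} J. Naor, M. Naor. Small-bias probability spaces: efficient constructions and applications. {\em SIAM J. Comput.} 22, 1993.
\bibitem{Rusu} I. Rusu. Min (a)cyclic feedback vertex sets and Min Ones Monotone 3-SAT. arXiv:1809.01998, 2018.
\bibitem{Schaefer} T. Schaefer. The complexity of satisfiability problems. {\em STOC}, 1978.
\bibitem{Varma} G. Varma. Reducing uniformity in Khot--Saket hypergraph coloring hardness reductions. {\em Chicago J. Theoret. Comput. Sci.}, 2015.
\end{thebibliography}}

\end{document}
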